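# How many groups does the posterior find? Short panels with unknown error laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of finite mixtures are used to count latent groups in panel data because, with parametric components, their posterior recovers the number of groups. Two periods identify that number without parametric assumptions, so it is natural to give each group a nonparametric error law. We show that the posterior then fails, although the model is correctly specified and identified, and we determine by how much. With Pólya tree priors of regularity $\alpha$ and smooth true laws, it spreads $N$ units over a number of groups of exact order $N^{1/(3+4\alpha)}$. For the default Pólya tree the order is $N^{1/3}$, up to logarithms. If the prior has the right regularity but overstates the variance of the tree by a factor $\tau>1$, the number of groups is multiplied by at least $\lceil\tau\rceil$, and by exactly $\lceil\tau\rceil$ under a range of penalties. We find the sharp strength of penalty, and of repulsion, that restores consistency. We also give one fixed prior that is consistent at every level of smoothness.

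## 1 Introduction

Firms, workers and countries differ in ways that are not observed. A common way to describe these differences is to suppose that the population consists of finitely many groups. If the groups are taken to be real, their number is a parameter of interest, and its estimate should not be an artefact of the distribution assumed for the errors.

Florens and Simoni (2025) take this structural view in a dynamic panel with a fixed number $T$ of periods. They use a mixture of finite mixtures (MFM), in which the number of groups $K$ has its own prior, in order to avoid the spurious clusters of Dirichlet process mixtures. Their prior charges a factor $N^{-A}$ for each additional group, and they show that the posterior does not overestimate the true number $K^\star$. Their errors are Gaussian. This matters, because the MFM posterior of $K$ diverges when the component family is wrong (Cai, Campbell and Broderick, 2021).

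Panel data seem to offer a way out. With repeated observations, $K^\star$ is identified even if each group has an unknown error law. One can therefore replace the Gaussian components by draws from a nonparametric prior, which removes the misspecification. This paper asks what the posterior then says about the number of groups.

We make three contributions. First, we find the rate at which the posterior creates groups (Theorem 5.1). Suppose the components have Pólya tree priors of regularity $\alpha$ and the true laws are sufficiently smooth. Then the number of groups needed to cover any fixed fraction of the population has exact order $N^{1/(3+4\alpha)}$. This holds for every $K^\star$, every fixed $T\ge2$, the usual priors on $K$, and the $N^{-A}$ penalty. It holds even when all observations are independent draws from the law at which the prior is centred. The spurious groups carry essentially the whole population, so discarding small clusters does not help.

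Second, we identify what the posterior is counting (Theorem 5.2). Let the true laws have exactly the regularity of the prior, with a variance smaller by a factor $\tau>1$. The posterior then finds at least $K^\star\lceil\tau\rceil$ groups, and under a range of penalties it converges to this number. An error of one percent in a tuning constant at least doubles the number of groups.

Third, we determine what a repair requires (Theorems 5.3 and 5.4). For a penalty $e^{-\lambda_NK}$, the threshold is $\lambda_N\asymp N^{1/(1+2\alpha)}$. For a repulsive factor $\exp(-\rho^{-r})$, where $\rho$ measures the distance to a model with fewer groups, the threshold is $r=1/\alpha$. A stronger repulsion gives a prior that depends on neither $N$ nor the smoothness of the truth and is consistent for $K^\star$.

Section 2 presents the model, Section 3 the prior and Section 4 the posterior. Section 5 states the results and Section 6 concludes. All proofs are in the Appendix.

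### 1.1 Related literature

The first related strand concerns the posterior of the number of components in MFMs (Richardson and Green, 1997). For parametric components, Guha, Ho and Nguyen (2021) and Ohn and Lin (2023) prove consistency, and Miller (2023) obtains it at almost every parameter from Doob's theorem. The known failures have other causes:

- the prior has infinitely many components (Miller and Harrison, 2014), in which case Ascolani (2026) finds of order $\log N$ clusters for the Dirichlet process;
- the components are misspecified (Cai et al., 2021);
- the dimension of the data diverges at a fixed sample size (Chandra, Canale and Dunson, 2023).

None of these is present here. Rousseau and Mengersen (2011) show that superfluous parametric components are emptied when their dimension is large relative to the Dirichlet parameter. We find that infinite-dimensional components can instead be duplicated.

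The second strand concerns nonparametric mixtures with repeated measurements. Identification is studied by Allman, Matias and Rhodes (2009), Bonhomme, Jochmans and Robin (2016) and Vandermeulen and Scott (2019). Kasahara and Shimotsu (2014) and Kwon and Mbakop (2021) estimate $K^\star$ as a rank. Gassiat, Rousseau and Vernet (2018) give a Bayesian analysis with $K^\star$ known. We know of no earlier asymptotic analysis of the posterior of $K$ with such components.

We borrow three ideas. Excluding sets of very small prior mass goes back to Barron, Schervish and Wasserman (1999), and Castillo (2008) used it for lower bounds. The way a marginal likelihood selects the scale of a nonparametric prior is analysed by Szabó, van der Vaart and van Zanten (2013). Repulsive and non-local priors appear in Johnson and Rossell (2010), Fúquene, Steel and Rossell (2019) and Xie and Xu (2020). What is new is that $K$ itself acts as a scale parameter, together with the resulting rates, limit and thresholds.

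**Notation.** $\mathcal I_l$ is the set of the $2^l$ dyadic cells of $[0,1)$ of length $2^{-l}$. The halves of a cell $I$ are $I^-$ and $I^+$, and $h_I=1_{I^+}-1_{I^-}$. We write $\mathrm{KL}(p\|q)=\int p\log(p/q)$ and $\mathrm{KL}_2(p\|q)=\int p\log^2(p/q)$. Constants $c,C$ do not depend on $N$ and may change from line to line. The relation $a_N\ll b_N$ means $a_N=o(b_N)$, and "w.h.p." means with probability tending to one. The posterior *concentrates on* $A_N$ if the posterior probability of $A_N$ tends to one in probability.

## 2 The model

For $i=1,\dots,N$ and $t=1,\dots,T$, with $T\ge2$ fixed, let
$$y_{it}=\gamma y_{i,t-1}+\beta'z_{it}+e_{it}.$$
Units are i.i.d. Unit $i$ belongs to group $\chi_i=k$ with probability $w_k>0$, for $k=1,\dots,K$. Given $\chi_i=k$, its errors are i.i.d. from a law specific to group $k$, which absorbs the group's intercept and variance. Groups and errors are independent of the covariates and of $y_{i0}$. The likelihood of Florens and Simoni is the case of Gaussian error laws.

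### 2.1 The likelihood

Until Section 5.4 we treat $(\gamma,\beta)$ as known. Fix a continuous, strictly increasing distribution function $G$ and put $x_{it}=G(e_{it})$. Let $F_k$ be the law of $x_{it}$ in group $k$, with density $f_k$. With $\theta=(K,w,F_1,\dots,F_K)$, the vector $x_i=(x_{i1},\dots,x_{iT})$ has law $P_\theta$ and density
$$p_\theta(x)=\sum_{k=1}^Kw_k\prod_{t=1}^Tf_k(x_t).$$
True values carry a star.

### 2.2 Identification

Let $\Phi(x)=(2^{-l}1_I(x))_{l\ge0,\,I\in\mathcal I_l}$, a bounded map into $\ell^2$, and let $\Phi_k=\int\Phi\,dF_k$. Define the operator
$$M_\theta=E_\theta[\Phi(x_{i1})\otimes\Phi(x_{i2})]=\sum_kw_k\,\Phi_k\otimes\Phi_k .$$
Let $\rho(\theta)$ be its $K$-th largest eigenvalue. It is positive exactly when $F_1,\dots,F_K$ are linearly independent. The following facts are known (Kwon and Mbakop, 2021; Vandermeulen and Scott, 2019).

**Proposition 2.1.** *Let $F_1^\star,\dots,F^\star_{K^\star}$ be linearly independent. Then $K^\star$ is the rank of $M^\star$. If $T\ge4$ and $P_\theta=P^\star$, then every $F_k$ equals some $F_j^\star$, and the groups with law $F_j^\star$ have total weight $w_j^\star$.*

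## 3 Prior distribution

The prior on the number of groups is
$$\pi_N(k)\propto\pi(k)e^{-\lambda_Nk},\qquad \lambda_N\ge0,$$
where $\pi$ is a fixed probability with $\pi(k)\ge e^{-Ck\log(k+1)}$. Taking $\lambda_N=0$ covers the Poisson, geometric and beta-negative-binomial priors. Taking $\lambda_N=A\log N$ gives the penalty of Florens and Simoni. Given $K$, the weights are symmetric Dirichlet with parameter $e_0$ or $e_0/K$, for a fixed $e_0>0$.

A law $F$ is described by its *splits* $\xi_I$, defined by $F(I^\pm)=F(I)(1\pm\xi_I)/2$. Its density is
$$f(x)=\prod_{I\ni x}\{1+h_I(x)\xi_I\}.$$
Under the Pólya tree $\mathrm{PT}(a_l)$ the splits are independent, with $(1+\xi_I)/2\sim\mathrm{Beta}(a_l,a_l)$ for $I\in\mathcal I_l$. This centres the error law at $G$. Given $K$, we draw $F_1,\dots,F_K$ i.i.d. from $\mathrm{PT}(a_l)$, independently of $w$. For a constant $a\ge1$ we consider two choices:

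- the *tree of regularity* $\alpha>0$, with $a_l=a4^{\alpha l}$ (Castillo, 2017);
- the *default tree*, with $a_l=a(l+1)^2$ (Lavine, 1992), for which we set $\alpha=0$.

In both cases $\sum_l1/a_l<\infty$, so the product defining $f$ converges in $L^2$ almost surely. Every bounded density is in the Kullback–Leibler support (Ghosal and van der Vaart, 2017, Chapter 7). We write $\Pi$ for the resulting prior.

### 3.1 Three ways to count groups

Besides $K$, we use the number $K_+$ of groups occupied in the sample. For $0<\eta<1$ we also use
$$K(\eta)=\text{the smallest number of groups whose weights sum to at least }\eta .$$
Both are at most $K$. The count $K(\eta)$ ignores groups of negligible total weight.

## 4 Posterior distribution

The posterior is proportional to $\prod_ip_\theta(x_i)\,\Pi(d\theta)$. We denote its normalizing constant, the marginal likelihood, by $\mathcal L_N$.

The following informal calculation explains the results and is not used in the proofs. Replace one true group by $n$ nearly identical clones of equal weight. A single period reveals only the average of their laws, whose prior variance is $n$ times smaller than that of one law. For a smooth truth, this lowers the cost of fitting, in log marginal likelihood, from $N^{1/(1+2\alpha)}$ to $(N/n)^{1/(1+2\alpha)}$.

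Repeated observations can detect that the clones differ. However, clones at distance $\delta$ create dependence between periods only of order $\delta^2$. Hiding this dependence is therefore cheap. For large $n$ it costs about $n(N/n)^{1/(2+4\alpha)}$. The two costs balance at $n\asymp N^{1/(3+4\alpha)}$.

## 5 Theoretical results

Throughout, $N\to\infty$ while $T$ and $K^\star$ are fixed.

### 5.1 The number of groups at a smooth truth

**Assumption 5.1 (smoothness $s>0$).** *The laws $F_1^\star,\dots,F^\star_{K^\star}$ are linearly independent. Their splits satisfy $|\xi^\star_{j,I}|<1$ and $|\xi^\star_{j,I}|\le C2^{-sl}$ for $I\in\mathcal I_l$.*

The condition on the splits holds for positive $s$-Hölder densities on $[0,1]$ when $s\le1$. For the uniform law it holds with every $s$. It implies that the densities are bounded above and away from zero.

**Theorem 5.1.** *Let Assumption 5.1 hold with $s\ge\alpha+1/4$, and let $\lambda_N=O(N^{1/(3+4\alpha)})$. Fix $\eta\in(0,1)$. There are constants $c,C>0$ such that the following holds.*

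*(i) For the tree of regularity $\alpha>0$, the posterior concentrates on*
$$cN^{1/(3+4\alpha)}\le K(\eta)\le CN^{1/(3+4\alpha)} .$$

*(ii) For the default tree, the posterior concentrates on*
$$cN^{1/3}(\log N)^{-4}\le K(\eta)\le CN^{1/3}(\log N)^{8}.$$

*In both cases the lower bound also holds for $K_+$ and $K$.*

The posterior does learn the law of the data. By Lemma A.2 it concentrates on $\|M_\theta-M^\star\|\le N^{-c}$, and $M^\star$ has rank $K^\star$. The proof of the theorem is unchanged if the tree is cut at any depth of at least $\log_2N$.

### 5.2 The number of groups when only the scale is wrong

Suppose the prior is fixed and the truth is drawn from it. Then $K$ equals the rank of $M_\theta$ almost surely, and Doob's theorem gives consistency. The next result shows that an arbitrarily small overstatement of the prior variance destroys this.

**Theorem 5.2.** *Use the tree of regularity $\alpha\ge1/2$ and let $T\ge4$. Fix $K^\star$, $w^\star$ and $\tau\ge1$, and draw $F_1^\star,\dots,F^\star_{K^\star}$ independently from $\mathrm{PT}(\tau a_l)$. Probabilities refer to the joint law of the truth and the data.*

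*(i) If $\lambda_N\ll N^{1/(1+2\alpha)}$, the posterior concentrates on $K\ge K^\star\lceil\tau\rceil$.*

*(ii) If $N^{1/(1+4\alpha)}\log N\ll\lambda_N\ll N^{1/(1+2\alpha)}$, the posterior concentrates on*
$$K=K^\star\lceil\tau\rceil .$$

The proof shows where the ceiling comes from. A true group is divided into clones whose shares $q_k$ satisfy $\sum_kq_k^2=1/\tau$. This requires at least $\lceil\tau\rceil$ clones.

### 5.3 Restoring consistency

One remedy is to increase $\lambda_N$. Another keeps the prior free of $N$. For a nonincreasing function $g:(0,\infty)\to[0,\infty)$, with $g(0)=g(0+)$, define the *repulsive prior*
$$\Pi_g(d\theta)\propto e^{-g(\rho(\theta))}\,\Pi(d\theta),\qquad\lambda_N=0 .$$

**Theorem 5.3.** *Use the tree of regularity $\alpha>0$ and let Assumption 5.1 hold with $s>\alpha$.*

*(i) Suppose the prior is $\Pi$ with $\lambda_N\ll N^{1/(1+2\alpha)}$, or $\Pi_g$ with $g(\rho)\le C\rho^{-r}$ and $0<r<1/\alpha$. Then, for every fixed $j$ and $\eta$, the posterior concentrates on $K(\eta)>j$.*

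*(ii) Suppose the prior is $\Pi$ with $N^{1/(1+2\alpha)}\ll\lambda_N\ll N$, or $\Pi_g$ with $g(\rho)=\rho^{-r}$ and $r>1/\alpha$. Then the posterior concentrates on $K=K^\star$.*

In particular, a repulsive factor that vanishes like a power of $\rho$ is never enough.

The positive result is not special to Pólya trees. Let
$$\mathcal B(\epsilon)=\{\theta:\ \mathrm{KL}(p^\star\|p_\theta)\le\epsilon^2,\ \mathrm{KL}_2(p^\star\|p_\theta)\le\epsilon^2\}.$$

**Theorem 5.4.** *Let the $F_j^\star$ be linearly independent and let $\Pi$ be any fixed prior on $\theta$. Suppose that*
$$\Pi(K=K^\star,\ \theta\in\mathcal B(\epsilon_N))\ge e^{-N\epsilon_N^2},\qquad\epsilon_N\to0,\quad N\epsilon_N^2\to\infty .$$
*If $g(C\epsilon_N)\gg N\epsilon_N^2$ for every $C$, then the posterior under $\Pi_g$ concentrates on $K=K^\star$.*

*In particular, $g(\rho)=e^{1/\rho}$ suffices whenever $\epsilon_N$ is a negative power of $N$. With this $g$ and any one tree of regularity $\alpha>0$, the posterior is consistent for $K^\star$ at every truth satisfying Assumption 5.1 for some $s>0$.*

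### 5.4 Unknown coefficients and unknown scale

Write $b=(\gamma,\beta)$.

**Proposition 5.1.** *(i) Give $b$ an independent, compactly supported prior with a density bounded below near $b^\star$. Suppose that $y_{i0}$, $z_{it}$ and $G$ have finite means, and that $G$ has a positive density of bounded variation. Then the lower bounds of Theorem 5.1 continue to hold.*

*(ii) Let $b$ be known, $\alpha>0$ and $\lambda_N=O(\log N)$. Give $a-1$ a gamma prior, with $a$ common to all groups. If the errors are i.i.d. from $G$, so that $K^\star=1$, the posterior concentrates on $K(\eta)\ge cN^{1/(5+4\alpha)}$.*

## 6 Conclusions

In a short panel, correct specification and identification do not make the MFM posterior of the number of groups reliable. With nonparametric components, $K$ also controls how much the prior smooths, and this second role dominates. We have found the resulting growth rate, an exact limit, and the thresholds at which a penalty or a repulsion restores consistency.

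Some questions remain open. Our upper bound concerns $K(\eta)$ and does not limit the number of groups of negligible weight. For a fixed prior we prove only the inequality in Theorem 5.2. The negative results are for Pólya trees, and we do not treat heavy-tailed or group-specific priors on the scale. With unknown $(\gamma,\beta)$ we prove only the lower bounds.

## Appendix A. Proofs

### A.1 Preliminaries

**Proof of Proposition 2.1.** The map $F\mapsto\int\Phi\,dF$ is linear and injective, so $M^\star$ has rank $K^\star$.

If $P_\theta=P^\star$, every $\Phi_k$ lies in the range of $M_\theta=M^\star$. Hence $F_k=\sum_jc_{kj}F_j^\star$. Choose bounded functions $\psi_j$ with $\int\psi_j\,dF_i^\star=1\{i=j\}$. For $i\ne j$, integrating $\psi_i(x_1)\psi_i(x_2)\psi_j(x_3)\psi_j(x_4)$ gives $\sum_kw_kc_{ki}^2c_{kj}^2=0$. So each $F_k$ has exactly one nonzero coefficient, which must equal one. Integrating $\psi_j(x_1)$ gives the weights. ∎

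Let $\mathbb P$ be the joint law of $\theta$, the allocations and the data under the prior. Let $p_N^\star$ be the actual density of the data. We call $\Lambda=\Lambda_N$ an *evidence bound* if $\mathcal L_N\ge e^{-\Lambda}p_N^\star$ w.h.p.

**Lemma A.1.** *If $\Lambda$ is an evidence bound and $e^{\Lambda}\mathbb P(E_N)\to0$, then the posterior probability of $E_N$ tends to zero in probability. The event $E_N$ may involve the data.*

*Proof.* We have $\int\Pi(E_N\mid x)\,1\{\mathcal L_N\ge e^{-\Lambda}p_N^\star\}\,p_N^\star\le e^{\Lambda}\int\Pi(E_N\mid x)\mathcal L_N=e^\Lambda\mathbb P(E_N)$. ∎

We use three standard facts.

**(F1)** If $N\epsilon^2\to\infty$, then $\mathcal L_N\ge\Pi(\mathcal B(\epsilon))e^{-2N\epsilon^2}p_N^\star$ w.h.p. (Ghosal, Ghosh and van der Vaart, 2000, Lemma 8.1).

**(F2)** A split with parameter $a\ge1$ has the log-concave density proportional to $(1-\xi^2)^{a-1}$. It can be written $\xi=Z/\sqrt\Gamma$, where $Z$ is standard normal and $\Gamma-Z^2$ is an independent $\chi^2_{2a}$ variable. Then $\xi$ and $\Gamma$ are independent. Hence $\xi$ has variance $1/(2a+1)$, and by Jensen's inequality its even moments are at most those of $\mathcal N(0,1/(2a+1))$. Moreover
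$$\|\xi-Z/\sqrt{2a}\|_4=\|\xi\|_4\,\|1-\sqrt{\Gamma/2a}\|_4\le C/a .$$

**(F3)** Let $X_1,\dots,X_d$ be independent and log-concave, with standard deviations at least $\sigma$. Their densities are at most $1/\sigma$. The volume of an $\ell^1$ ball therefore gives, for any centre $(c_i)$,
$$\Pr\Big(\sum_i|X_i-c_i|\le t\Big)\le\frac{(2t/\sigma)^d}{d!}\le\Big(\frac{2et}{d\sigma}\Big)^d .$$

Put $\bar F_\theta=\sum_kw_kF_k$, and define
$$\Delta_I(\theta)=\bar F_\theta(I^+)-\bar F_\theta(I^-)=\sum_kw_kF_k(I)\xi_{k,I},\qquad S_l(\theta)=2^l\sum_kw_k\sum_{I\in\mathcal I_l}F_k(I)^2 .$$
Thus $2^{-l}S_l$ is the probability that $x_{i1}$ and $x_{i2}$ share a cell of level $l$.

**Lemma A.2.** *Let $\Lambda\to\infty$ be an evidence bound. Let $l=l_N$ be any level, let $2^L\ge2\Lambda$, and fix a Borel set $A\subset[0,1)^T$. The posterior concentrates on the set where*
$$\sum_{I\in\mathcal I_L}|\Delta_I(\theta)-\Delta_I^\star|\le\sum_{I\in\mathcal I_{L+1}}|\bar F_\theta(I)-\bar F^\star(I)|\le6\sqrt{2^L/N},\tag{A.1}$$
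$$|S_l(\theta)^{1/2}-(S_l^\star)^{1/2}|\le3\sqrt{2^l\Lambda/N},\tag{A.2}$$
$$\|M_\theta-M^\star\|_{\rm HS}+|P_\theta(A)-P^\star(A)|\le C\sqrt{\Lambda/N}.\tag{A.3}$$

*Proof.* Each quantity has an empirical counterpart, and the following bounds hold under every $P_\theta$.

- The first-period frequencies of the cells of level $L+1$ differ from their means by more than $t$ in $\ell^1$ with probability at most $2^{2^{L+1}}e^{-Nt^2/2}$. For $t=3\sqrt{2^L/N}$ this is at most $e^{-2^L}$.
- A binomial frequency satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|>t)\le2e^{-Nt^2}$ (Okamoto, 1959). Take $t=\sqrt{2\Lambda/N}$.
- A mean of bounded i.i.d. vectors in a Hilbert space deviates by more than $t$ with probability at most $2e^{-cNt^2}$. Take $t=C\sqrt{\Lambda/N}$.

By Lemma A.1, these deviations from the values at $\theta$ have vanishing posterior probability. The same deviations from the true values have vanishing probability. The triangle inequality concludes. ∎

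### A.2 The cost of cloning

Under Assumption 5.1, let $\bar\xi_l=\max_j\max_{I\in\mathcal I_l}|\xi^\star_{j,I}|$. Put $\ell_N=1$ if $\alpha>0$, and $\ell_N=\log^2N$ for the default tree.

**Lemma A.3.** *Let $1\le n\le N$ and $0<v_l\le u_l\le1$, with $u_l=v_l=1$ for $l\ge L$. Put $\sigma_l^2=u_l^2/a_l$ and*
$$D=n\log N+2^L+\sum_{l<L}2^l\Big\{n\log\frac1{u_l}+\log\frac1{v_l}+na_l\bar\xi_l^2\Big\},$$
$$\epsilon^2=\frac1N+\Big(\sum_{l\ge L}\bar\xi_l\Big)^2+\frac1n\sum_l\frac{v_l^2}{a_l}+\frac1n\Big(\sum_l\sigma_l^2\Big)^2+\Big(\sum_l2^{-l/2}\sigma_l^2\Big)^2 .$$
*There is a law $Q$ on parameters with $K=nK^\star$ such that*
$$\mathrm{KL}\big(Q\,\|\,\Pi(\cdot\mid K=nK^\star)\big)\le CD,\qquad E_Q\big[\mathrm{KL}(p^\star\|p_\theta)+\mathrm{KL}_2(p^\star\|p_\theta)\big]\le C\ell_N\epsilon^2 .$$
*The constant $C$ does not depend on $n$, $L$, $u$, $v$ or $a\ge1$.*

*Proof.* **Step 1: construction.** Each true group $j$ receives $n$ clones. The weights follow the prior, conditioned to lie within a factor $1\pm1/N$ of $w_j^\star/n$. This event has prior probability at least $e^{-Cn\log N}$, by bounding below the Dirichlet density and the volume of the event.

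The splits are drawn independently across true groups and cells, and independently of the weights. We drop the index $j$. Choose $\kappa\in(0,1/4]$ with $\sup|\xi_I^\star|\le1-4\kappa$. Let $\kappa_l=\kappa(l+1)^{-2}$ if $\alpha>0$, and $\kappa_l=\kappa$ for the default tree.

At a cell $I$ of level $l$, draw $\zeta_1,\dots,\zeta_n$ independently from the prior law of a split, conditioned on $|\zeta|\le\kappa_l$. Let $\bar\zeta$ be their mean, and set
$$\xi_{k,I}=\xi_I^\circ+\delta_{k,I},\qquad\xi_I^\circ=\xi_I^\star1\{l<L\},\qquad\delta_{k,I}=u_l(\zeta_k-\bar\zeta)+v_l\bar\zeta .$$
Thus $u_l$ shrinks the differences between clones and $v_l$ shrinks their average. We have $|\delta_{k,I}|\le2\kappa_l$, $E\delta_{k,I}=0$ and $\|\delta_{k,I}\|_4\le C\sigma_l$.

**Step 2: divergence from the prior.** By (F2), an unconditioned split exceeds $\kappa_l$ in absolute value with probability at most $2e^{-a_l\kappa_l^2}$. Also $\sum_l2^le^{-a_l\kappa_l^2}<\infty$. So the conditioning costs at most $Cn$ over all cells together, and this cost decreases in $a$. Cells of level $l\ge L$ have no other cost.

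For $l<L$, let $V(y)=-(a_l-1)\log(1-y^2)$. The map $\zeta\mapsto\delta$ has determinant $u_l^{n-1}v_l$. The remaining cost at the cell is therefore
$$(n-1)\log\frac1{u_l}+\log\frac1{v_l}+E\sum_k\{V(\xi_k)-V(\zeta_k)\}.$$
Write $\xi_k=u_l\zeta_k+y$, with $y=\xi^\circ-(u_l-v_l)\bar\zeta$. Since $V''\le Ca_l$ on $[-1+2\kappa,1-2\kappa]$ and $V(u_l\zeta_k)\le V(\zeta_k)$,
$$V(\xi_k)-V(\zeta_k)\le V'(u_l\zeta_k)\,y+Ca_ly^2 .$$
Summed over $k$, the linear terms have mean $-(u_l-v_l)E[\zeta_1V'(u_l\zeta_1)]\le0$. The quadratic terms have mean at most $C(na_l\bar\xi_l^2+1)$. Summing over cells proves the first bound.

**Step 3: mean and variance of the likelihood ratio.** Let $f^\circ$ be the density with splits $\xi^\circ$. Fix $x\in[0,1)^T$ and put
$$R=\frac1n\sum_k\prod_t\frac{f_k(x_t)}{f^\circ(x_t)}=\frac1n\sum_k\prod_I(1+X_{k,I}),\qquad 1+X_{k,I}=\prod_{t:\,x_t\in I}\Big(1+\frac{h_I(x_t)\,\delta_{k,I}}{1+h_I(x_t)\xi_I^\circ}\Big).$$
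At most $T$ cells of each level contribute, and each factor on the right lies in $[1/2,3/2]$. The variable $X_{k,I}$ is a polynomial in $\delta_{k,I}$ with bounded coefficients and no constant term. It is linear unless $I$ contains two of the $x_t$.

Let $\mu_I=1+EX_{k,I}$ and $\mu=\prod_I\mu_I$. Then $|\mu_I-1|\le C\sigma_l^2$, and $\mu_I=1$ unless $I$ contains two of the $x_t$. The set of $x$ with two coordinates in one cell of level $l$ has measure at most $T^22^{-l}$. Since $\sum_l\sigma_l^2\le C$, we obtain $\mu\le C$ and
$$\|\mu-1\|_{L^2(dx)}\le C\sum_l2^{-l/2}\sigma_l^2 .$$

Put $Y_{k,I}=(X_{k,I}-EX_{k,I})/\mu_I$, and let $\bar Y_I$ be its average over $k$. Clearly $EY_{k,I}^2\le C\sigma_l^2$. We claim that
$$E\bar Y_I^2\le C(v_l^2/a_l+\sigma_l^4)/n.\tag{A.4}$$
The linear part of $X_{k,I}$ averages to a bounded multiple of $v_l\bar\zeta$, which gives the first term. The remainder $\psi(\delta_k)$ satisfies $|\psi'(y)|\le C|y|$. Resampling $\zeta_1$ as $\zeta_1'$ moves $\delta_1$ by at most $u_l|\zeta_1-\zeta_1'|$, and every other $\delta_k$ by at most $1/n$ times this amount. So it moves $n^{-1}\sum_k\psi(\delta_k)$ by at most $C\sigma_l^2/n$ in $L^2$. The Efron–Stein inequality gives the second term.

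By exchangeability, (A.4) also gives $|EY_{k,I}Y_{k',I}|\le C\sigma_l^2/n$ for $k\ne k'$.

Now expand over finite sets $\mathcal S$ of cells:
$$R/\mu=\sum_{\mathcal S}\frac1n\sum_k\prod_{I\in\mathcal S}Y_{k,I}.$$
The terms are orthogonal, because cells are independent. Singletons are bounded by (A.4). A term with $|\mathcal S|\ge2$ has second moment at most $(2/n)\prod_{I\in\mathcal S}C\sigma^2_{l(I)}$, where $l(I)$ is the level of $I$. Hence the series converges in $L^2$, and
$$\operatorname{Var}_QR\le\frac Cn\Big\{\sum_l\frac{v_l^2}{a_l}+\Big(\sum_l\sigma_l^2\Big)^2\Big\}.$$

**Step 4: conclusion.** Let $W=p_\theta/p^\star$. Up to a factor $\exp\{O(1/N+\sum_{l\ge L}\bar\xi_l)\}$, it is a convex combination of the ratios $R$ of the true groups. Hence $E_Q\int(W-1)^2p^\star\le C\epsilon^2$. Also,
$$\mathrm{KL}(p^\star\|p_\theta)+\mathrm{KL}_2(p^\star\|p_\theta)=\int(W-1-\log W+\log^2W)\,p^\star .$$
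If $\alpha>0$, then $\sum_l\kappa_l<\infty$. So $W\ge c$, and the integrand is at most $C(W-1)^2$.

For the default tree, separating the cases $W\ge1/N$ and $W<1/N$ bounds the integrand by $C(W-1)^2\log^2N+CW^{-2}/N$. A Taylor expansion gives $E(1+X_{k,I})^{-2}\le1+C\sigma_l^2$. Jensen's inequality then gives $E_QW^{-2}\le C$. ∎

For any event $A$ and any probability $\Pi'$, we have $Q(A)\log(1/\Pi'(A))\le\mathrm{KL}(Q\|\Pi')+\log2$. By Markov's inequality, every event $A$ with $Q(A)\ge3/4$ therefore satisfies
$$\Pi\big(A\cap\mathcal B(C\ell_N^{1/2}\epsilon)\mid K=nK^\star\big)\ge e^{-CD}.\tag{A.5}$$
By (F1),
$$\log\{1/\pi_N(nK^\star)\}+C(D+N\ell_N\epsilon^2)\quad\text{is an evidence bound.}\tag{A.6}$$
Its first term is at most $Cn(\log N+\lambda_N)$.

For levels $J\le L$, the *standard choice* is $u_l=1\wedge2^{(\alpha+1)(l-J)}$ and $v_l=1\wedge2^{(\alpha+1)(l-L)}$. Summing the series gives
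$$D\lesssim n\log N+n2^J+2^L+n\sum_{l<L}2^la_l\bar\xi_l^2,\tag{A.7}$$
$$\epsilon^2\lesssim\frac1N+\Big(\sum_{l\ge L}\bar\xi_l\Big)^2+\frac{4^{-\alpha L}}{an}+\frac{16^{-\alpha J}}{a^2}\Big(\frac1n+2^{-J}\Big).\tag{A.8}$$

### A.3 Proof of Theorem 5.1

The next two lemmas turn an evidence bound into bounds on the number of groups.

**Lemma A.4.** *Let Assumption 5.1 hold and let $1\ll\Lambda\ll N$ be an evidence bound. There are constants $A$ and $c$, depending only on $\eta$ and the truth, with the following property. If $L$ is the smallest level with $2^L\ge A\Lambda$, the posterior concentrates on*
$$\min\{K(\eta),K_+\}>cN/(2^La_L).$$

*Proof.* Let $C_0\ge1$ bound the density of $\bar F^\star$, and take $A=8C_0/\eta$. By Lemmas A.1 and A.2, it suffices to bound the prior probability that both (A.1) and $K(\eta)\le j$ hold.

Let $\nu=\sum w_kF_k$, summed over the $j$ largest groups, so that $\nu$ has mass at least $\eta$. Call $I\in\mathcal I_L$ *heavy* if $\nu(I)\ge\eta2^{-L-1}$. The heavy cells have $\nu$-mass at least $\eta/2$. By (A.1), they have $\bar F^\star$-mass at least $\eta/4$ for large $N$. So there are at least $d=\lceil\eta2^L/(4C_0)\rceil\ge2\Lambda$ of them.

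Condition on $K$, $w$ and all splits of levels below $L$. These determine the heavy cells. The variables $\Delta_I$, $I\in\mathcal I_L$, are now independent and log-concave. On a heavy cell, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\Delta_I=\frac{\sum_kw_k^2F_k(I)^2}{2a_L+1}\ge\frac{\nu(I)^2}{3ja_L}\ge\frac{\eta^24^{-L}}{12ja_L}.$$
Apply (F3) to $d$ heavy cells. The conditional probability of (A.1) is at most $(C_\eta\sqrt{j2^La_L/N})^d$. For $j=\lfloor cN/(2^La_L)\rfloor$ with $c$ small, this is at most $e^{-d}\le e^{-2\Lambda}$. This proves the claim for $K(\eta)$.

For $K_+$ we may assume $\eta\le1/2$. If $K(\eta)>j$ and at most $j$ groups are occupied, the next unit opens a new group with probability at least $1/2$. Hence, for large $N$,
$$\mathbb P(K(\eta)>j,\ K_+\le j)\le\Pr(\mathrm{Bin}(N,1/2)\le j)\le e^{-N/8}.$$
Lemma A.1 applies. ∎

**Lemma A.5.** *Let Assumption 5.1 hold with $s>\alpha$, and let $1\ll\Lambda\ll N$ be an evidence bound. For a small constant $\omega>0$, let $J$ be the largest level with $2^Ja_J^2\le\omega^2N/\Lambda$. The posterior concentrates on $K(\eta)\le\lceil C\Lambda2^{-J}\rceil$.*

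*Proof.* We have the identity
$$S_{J+1}-S_J=2^J\sum_kw_k\sum_{I\in\mathcal I_J}F_k(I)^2\xi_{k,I}^2 .$$
At the truth, $S^\star_J$ is bounded and this difference is $O(4^{-sJ})=o(1/a_J)$. Apply (A.2) at levels $J$ and $J+1$. The posterior concentrates on $S_J\le C$ and $S_{J+1}-S_J\le C\omega/a_J$, where $C$ does not depend on $\omega\le1$.

Call a group *flat* if
$$2^J\sum_{I\in\mathcal I_J}F(I)^2\le C_1\qquad\text{and}\qquad2^J\sum_{I\in\mathcal I_J}F(I)^2\xi_I^2\le C_1\omega/a_J .$$
Put $\eta'=(1-\eta)/2$. By Markov's inequality we can choose $C_1$, independently of $\omega$, so that on the event above the flat groups have total weight at least $1-\eta'$.

Next we bound the prior probability of being flat. The cells with $F(I)\ge2^{-J-1}$ have mass at least $1/2$. By the first condition and the Cauchy–Schwarz inequality, there are at least $d=\lceil2^J/(4C_1)\rceil$ of them. On $d$ such cells, the second condition forces $\sum|\xi_I|\le4C_1d\sqrt{\omega/a_J}$. These cells are determined by the levels below $J$. So, for $\omega$ small, (F3) shows that a group is flat with prior probability at most $e^{-d}$.

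Condition on $K$ and $w$, and order the weights decreasingly. Suppose that $K(\eta)>j$ and that the flat groups have weight at least $1-\eta'$. Then $\sum_{k>j}w_k1\{k\text{ flat}\}\ge\eta'$. For $k>j$ we have $jw_k\le1$, so convexity gives
$$E\exp(djw_k1\{k\text{ flat}\})\le1+jw_k .$$
The indicators are independent, so the event has prior probability at most $e^{j-\eta'dj}$. For $j=\lceil C\Lambda2^{-J}\rceil$ with $C$ large, this is at most $e^{-2\Lambda}$. Lemma A.1 applies. ∎

**Proof of Theorem 5.1.** Take the standard choice with $n=2^J\asymp N^{1/(3+4\alpha)}$ and $L=2J$. Since $\bar\xi_l\lesssim2^{-(\alpha+1/4)l}$, (A.7) and (A.8) give
$$D\lesssim n^2+n2^{L/2}\ell_N\lesssim n^2\ell_N,\qquad N\epsilon^2\lesssim Nn^{-1-4\alpha}\asymp n^2 .$$
By (A.6), $\Lambda=Cn^2\ell_N$ is an evidence bound.

Let $\alpha>0$. Lemma A.4 gives the lower bound $cN/\Lambda^{1+2\alpha}\asymp n$. The level in Lemma A.5 satisfies $2^J\asymp(N/\Lambda)^{1/(1+4\alpha)}\asymp n$, which gives the upper bound $Cn$.

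For the default tree, $\Lambda\asymp N^{2/3}\log^2N$. The two bounds are $cN/(\Lambda\log^2N)$ and $C\Lambda^2(\log N)^4/N$, as claimed. ∎

### A.4 Proof of Theorem 5.2

Here $p_N^\star$ denotes the density of the data after integrating out the random truth. Lemmas A.1 and A.2 remain valid. In the latter, deviations from the true values are bounded conditionally on the truth. Put
$$n=\lceil\tau\rceil,\qquad K_0=nK^\star,\qquad\Lambda_0=N^{1/(1+4\alpha)}\log N,$$
and let $\mathcal L_N^0$ be the marginal likelihood given $K=K_0$.

**Step 1: $\mathrm{KL}(p_N^\star\|\mathcal L_N^0)\le C\Lambda_0$.** Couple the truth with a parameter $\theta$ having $K_0$ groups and marginal law $Q$. Data processing, the chain rule and convexity give
$$\mathrm{KL}(p_N^\star\|\mathcal L_N^0)\le\mathrm{KL}\big(Q\|\Pi(\cdot\mid K_0)\big)+N\,E\,\mathrm{KL}(p^\star\|p_\theta).\tag{A.9}$$

Choose $q_1,\dots,q_n>0$ with $\sum q_k=1$ and $\sum q_k^2=1/\tau$. Let $2^J\asymp N^{1/(1+4\alpha)}$. Give true group $j$ a set of $n$ clones. Their weights follow the prior, conditioned to lie within a factor $1\pm1/N$ of $w_j^\star q_k$. This costs $C\log N$ in the first term of (A.9). The splits are coupled independently over cells and true groups.

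*Levels $l<J$.* Put $\xi_k=(1-N^{-2})\xi^\star+N^{-2}\zeta_k$, where the $\zeta_k$ are independent prior draws. The function $V$ of Lemma A.3 is convex and nonnegative. So, given $\xi^\star$, the divergence of $\xi_k$ from the prior is at most $2\log N+V(\xi^\star)$. Also,
$$EV(\xi^\star)\le(a_l-1)E\frac{\xi^{\star2}}{1-\xi^{\star2}}\le\frac12,$$
with $V=0$ when $a_l=1$. These levels cost $C2^J\log N$ in total.

*Levels $l\ge J$.* Use (F2) to build $\xi_1,\dots,\xi_n$ from independent normals $Z_k$. Build $\xi^\star$, with parameter $\tau a_l$, from the standard normal $\sqrt\tau\sum_kq_kZ_k$. The $\xi_k$ have exactly the prior law, so they cost nothing, and
$$\Big\|\xi^\star-\sum_kq_k\xi_k\Big\|_4\le C/a_l.\tag{A.10}$$

It remains to bound the second term of (A.9). For one true group, let
$$A_k(x)=\prod_t\ \prod_{I\ni x_t,\ l(I)\ge J}\{1+h_I(x_t)\xi_{k,I}\},\qquad\bar A=\sum_kq_kA_k,$$
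and define $A^\star$ in the same way from $\xi^\star$. The density of the true group is $p^{<}A^\star$, where $p^{<}$ is the product over the levels below $J$.

At those levels, $1\pm\xi_k\ge(1-N^{-2})(1\pm\xi^\star)$. Hence $p_\theta\ge(1-C/N)\sum_jw_j^\star p_j^{<}\bar A_j$. By joint convexity and $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(p^\star\|p_\theta)\le\frac CN+\sum_jw_j^\star\int p_j^{<}\,\frac{(A_j^\star-\bar A_j)^2}{\bar A_j}.$$

Fix $x$. The product $A_k$ differs from one plus its linear part by at most $U^2e^U$, where $U$ is the sum of the absolute values of its splits, counted with multiplicity. By (F2), $U$ has sub-Gaussian norm at most $C2^{-\alpha J}$. So this remainder is at most $C4^{-\alpha J}$ in $L^4$, and the same holds for $A^\star$. The linear parts of $\bar A$ and $A^\star$ nearly agree, by (A.10). Therefore $\|A^\star-\bar A\|_4\le C4^{-\alpha J}$.

The Beta moments give $E(1+\xi)^{-2T}\le1+C/a_l$ for large $l$. The inequalities of Jensen and Hölder then give $E\bar A^{-2}\le C$. Since $p^{<}$ is independent of $(A^\star,\bar A)$, we obtain
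$$E\,\mathrm{KL}(p^\star\|p_\theta)\le C(1/N+16^{-\alpha J}).$$
This completes Step 1.

The positive part of a log likelihood ratio has mean at most $\mathrm{KL}+1$. So, by Markov's inequality, for every $\Lambda_1\gg\Lambda_0$,
$$\log\{1/\pi_N(K_0)\}+\Lambda_1\quad\text{is an evidence bound.}\tag{A.11}$$

**Step 2: the posterior matches the local variance of the truth.** Choose $\Lambda$ and $L$ with
$$\lambda_N+\Lambda_0\ll\Lambda\ll2^L\ll N^{1/(1+2\alpha)}.$$
By (A.11), $\Lambda$ is an evidence bound. Let $\theta$ be a posterior draw, and let $f_{k,L}$ be the histogram of $F_k$ at level $L$. We have $2^La_L\ll N$, and $2^L\Lambda\ll N$ because $\alpha\ge1/2$. Lemma A.2 therefore gives, in probability,
$$P_\theta(A)\to P^\star(A)\ \text{ for every dyadic box }A,\qquad\sum_kw_k\|f_{k,L}\|_2^2=S_L\to\sum_jw_j^\star\|f_j^\star\|_2^2,\tag{A.12}$$
and also $\sqrt{a_L}\sum_{I\in\mathcal I_L}|\Delta_I-\Delta_I^\star|\to0$.

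Let $B_I^2=\sum_kw_k^2F_k(I)^2$ for $I\in\mathcal I_L$. Then $\sum B_I\le1$ and $\sum B_I^2\le2^{-L}S_L$. Under the prior, condition on $K$, $w$ and the levels below $L$. The $\Delta_I$ are then independent and sub-Gaussian, with variance proxy $B_I^2/(2a_L)$. The Gaussian coupling in (F2) gives
$$\sqrt{\pi a_L}\,E|\Delta_I|=B_I\{1+O(a_L^{-1/2})\}.$$

Fix a dyadic interval $A$ and constants $t,C_2>0$. On $\{S_L\le C_2\}$, the sub-Gaussian Hoeffding inequality shows that
$$\Big|\sqrt{\pi a_L}\sum_{I\subset A}|\Delta_I|-\sum_{I\subset A}B_I\Big|>t$$
has prior probability at most $2e^{-c2^L}$. By Lemma A.1 and (A.12), this difference tends to zero in probability for the posterior draw. The same concentration bound applies directly to the truth, with $\tau a_L$ in place of $a_L$. Combining the two statements, for every dyadic interval $A$,
$$\int_A\Big(\sum_kw_k^2f_{k,L}^2\Big)^{1/2}\to\tau^{-1/2}\int_A\Big(\sum_jw_j^{\star2}f_j^{\star2}\Big)^{1/2}\quad\text{in probability.}\tag{A.13}$$

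**Step 3: linear independence.** Almost surely the $f_j^\star$ are linearly independent, and so are their squares. It suffices to show that $f$ and $f^2$ almost surely avoid any fixed finite-dimensional space $\mathcal V$.

Take $2^l>\dim\mathcal V$ and condition on the splits of levels at least $l$. Then $f=\sum_{I\in\mathcal I_l}F(I)\varphi_I$, where the $\varphi_I$ are fixed densities with disjoint supports. Membership of $f$, or of $f^2$, in $\mathcal V$ forces a fixed nonzero homogeneous polynomial in $(F(I))_I$ to vanish. This vector has a density on the simplex, so the event has probability zero.

**Step 4: counting.** Every subsequence has a further subsequence along which (A.12) and (A.13) hold almost surely. Fix an outcome for which they hold, and for which Step 3 holds. Suppose that $K<K_0$ infinitely often. Passing to a subsequence, we may assume that $K$ is constant, that $w_k\to\bar w_k$, and that $\sqrt{w_k}f_{k,L}$ converges weakly in $L^2$ to some $g_k\ge0$.

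The first part of (A.12) gives $\sum_kg_k\otimes g_k=\sum_jw_j^\star f_j^\star\otimes f_j^\star$. Taking traces and using the second part shows that no norm is lost in the limit. So the convergence is strong.

If $\bar w_k=0$, then $\int g_k=0$ and hence $g_k=0$. Otherwise $f_{k,L}$ converges in $L^2$ to a density. By (A.12) and Proposition 2.1, this density is some $f_j^\star$. Let $\mathcal C_j$ be the set of indices $k$ with limit $f_j^\star$. Then $\sum_{k\in\mathcal C_j}\bar w_k=w_j^\star$.

Now (A.13) gives
$$\sum_j\Big(\sum_{k\in\mathcal C_j}\bar w_k^2\Big)f_j^{\star2}=\frac1\tau\sum_jw_j^{\star2}f_j^{\star2}\qquad\text{almost everywhere.}$$
By Step 3, $\sum_{k\in\mathcal C_j}\bar w_k^2=w_j^{\star2}/\tau$ for each $j$. The Cauchy–Schwarz inequality yields $|\mathcal C_j|\ge\tau$. Hence $K\ge K_0$, a contradiction. This proves (i).

For (ii), take $\Lambda_1=\lambda_N/2$ in (A.11). Since $\Pi(K>K_0)\le Ce^{-\lambda_N}\pi_N(K_0)$, Lemma A.1 excludes $K>K_0$. ∎

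### A.5 Proofs of Theorems 5.3 and 5.4

**Proof of Theorem 5.4.** On $\mathcal B(\epsilon_N)$, Pinsker's inequality gives $\|M_\theta-M^\star\|\le C\epsilon_N$. If also $K=K^\star$, Weyl's inequality gives $\rho(\theta)\ge\rho^\star/2>0$ for large $N$. So the repulsive factor is bounded below on this set. By (F1), $4N\epsilon_N^2$ is an evidence bound for $\Pi_g$.

Lemma A.2 holds for any prior, so the posterior concentrates on $\|M_\theta-M^\star\|\le C\epsilon_N$. This excludes $K<K^\star$. If $K>K^\star$, it forces $\rho(\theta)\le C\epsilon_N$. That event has $\Pi_g$-probability at most $C'e^{-g(C\epsilon_N)}$, and Lemma A.1 excludes it.

For the tree of regularity $\alpha$, use (A.5), (A.7) and (A.8) with $n=1$, $J=L$ and $2^L\asymp N^{1/(1+2\alpha)}$. They verify the prior mass condition with
$$\epsilon_N=CN^{-(\alpha\wedge s)/(1+2\alpha)}.\tag{A.14}$$
∎

**Proof of Theorem 5.3(ii).** By (A.14), $N\epsilon_N^2\asymp N^{1/(1+2\alpha)}\asymp\epsilon_N^{-1/\alpha}$. So Theorem 5.4 covers $r>1/\alpha$.

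For the penalty, $\log\{1/\pi_N(K^\star)\}+CN^{1/(1+2\alpha)}$ is an evidence bound, by (A.6). It is $o(N)$, so (A.3) excludes $K<K^\star$. Since $\Pi(K>K^\star)\le Ce^{-\lambda_N}\pi_N(K^\star)$, Lemma A.1 excludes $K>K^\star$. ∎

**Proof of Theorem 5.3(i).** Fix $n\ge2$. Take the standard choice with $2^L\asymp(N/n)^{1/(1+2\alpha)}$ and $2^J\asymp N^{1/(1+4\alpha)}$. Because $s>\alpha$ and $\lambda_N\ll N^{1/(1+2\alpha)}$, all contributions to (A.6) are $o(2^L)$ except $2^L$ and $N4^{-\alpha L}/n\asymp2^L$. Hence
$$\Lambda=C(N/n)^{1/(1+2\alpha)}$$
is an evidence bound, with $C$ independent of $n$. By Lemma A.4, the posterior concentrates on $K(\eta)>cn$, with $c$ independent of $n$. Since $n$ is arbitrary, this proves the claim for $\Pi$.

For $\Pi_g$ we have $\Pi_g\le C\Pi$, so Lemma A.4 remains valid. It suffices to obtain the same evidence bound. Put $\varrho=N^{-1/(r+2)}$. Fix a level $l_0$ with $2^{l_0}>nK^\star$ at which the true histograms are linearly independent. Modify the standard choice by setting $u_l=\sqrt\varrho$ for $l<l_0$. We still have $v_l\le u_l$ for large $N$. The modification adds $O(\log N)$ to $D$ and $O(\varrho^2)$ to the bound (A.8).

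Let $H_{jk}$ be the vector of cell probabilities at level $l_0$ of clone $k$ of group $j$. The map from splits to cell probabilities is a diffeomorphism onto the open simplex. As $N\to\infty$, the vector $H_{j1}$ tends to the histogram of $F_j^\star$. For $k\ge2$, the vector $(H_{jk}-H_{j1})/\sqrt\varrho$ tends to the image of $\zeta_{jk}-\zeta_{j1}$ under the derivative of that map.

These images have a joint density on copies of the space of vectors summing to zero. That space has dimension at least $nK^\star$. So the $nK^\star$ limit vectors are almost surely linearly independent. It follows that, with $Q$-probability at least $3/4$, the matrix with columns $H_{jk}$ has smallest singular value at least $c_n\sqrt\varrho$. On this event $\rho(\theta)\ge c_n'\varrho$.

Apply (A.5) to this event and then (F1). The evidence bound increases by
$$O(\log N+N\varrho^2+\varrho^{-r})=O(N^{r/(r+2)}).$$
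This is $o(N^{1/(1+2\alpha)})$ because $r<1/\alpha$. ∎

### A.6 Proof of Proposition 5.1

**(i)** We first check that the evidence bound $\Lambda$ of Section A.3 survives. Approximating $f_j^\star$ by its histogram of level $l$ shows that a shift by $t$ changes the error density $(f_j^\star\circ G)G'$ by at most $C(2^{-sl}+2^l|t|)$ in $L^1$. Optimizing over $l$ gives the bound $C|t|^{s/(1+s)}$.

Let $p^\star_{N,b}$ be the density of the sample when the coefficients are $b$ and the errors have their true law. Coupling period by period gives
$$\|p^\star_{N,b}-p_N^\star\|_1\le CN|b-b^\star|^{s/(1+s)}.$$
This tends to zero uniformly on a ball around $b^\star$ of prior mass at least $N^{-C}$.

Let $\mathcal L_{N,b}$ be the marginal likelihood given $b$. Under $p^\star_{N,b}$, the law of $\mathcal L_{N,b}/p^\star_{N,b}$ does not depend on $b$. So, uniformly over the ball, $\mathcal L_{N,b}\ge e^{-\Lambda}p_N^\star/2$ with probability tending to one. By Fubini's theorem and Markov's inequality, w.h.p. this holds on at least half of the prior mass of the ball. Thus $\Lambda+C\log N$ is an evidence bound.

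Now repeat the proof of Lemma A.4 conditionally on $b$. Replace $\bar F^\star$ by the true law $\bar F_b^\star$ of $G(y_{i1}-\gamma y_{i0}-\beta'z_{i1})$. Two points need checking.

First, (A.1) requires the frequencies of these residuals to be close to $\bar F_b^\star$, uniformly in $b$. Consider the events that the residual falls in a given union of cells of level $L+1$. As $b$ and the union vary, they pick out at most $2^{2^{L+1}}(CN2^L)^{\dim b}$ subsets of $2N$ points. The Vapnik–Chervonenkis inequality therefore gives (A.1) with a larger constant.

Second, the map $b\mapsto\bar F_b^\star$ is continuous in total variation on a compact set. So these laws are uniformly absolutely continuous. A set of $\bar F^\star_b$-mass $\eta/4$ thus has Lebesgue measure at least some $c_\eta>0$, which gives at least $c_\eta2^L$ heavy cells. The rest of the proof is unchanged.

**(ii)** Here $\bar\xi_l=0$. Take the standard choice with $n=2^J\asymp N^{1/(5+4\alpha)}$ and $L=2J$. The event $n^2\le a\le2n^2$ has prior probability at least $e^{-Cn^2}$. On it, (A.7) and (A.8) give $D+N\epsilon^2\lesssim n^2$. By (A.5) and (F1), $\Lambda=Cn^2$ is an evidence bound.

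The gamma prior has an exponential tail, so Lemma A.1 excludes $a>C'n^2$. The proof of Lemma A.4 applies conditionally on each $a\le C'n^2$. It gives $K(\eta)>cN/(n^2\Lambda^{1+2\alpha})\asymp n$. ∎
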